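# The doubly exponential range of subthreshold fronts in a reduced model of retinal waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cessac and Matzakou-Karvouniari computed a cholinergic coupling $g_{A_0}$ below which stage II retinal waves cannot propagate along a chain of cells. We determine how far this threshold can be lowered on the square lattice. The setting is a diagonal plane front in a noiseless threshold reduction of their model, with bursts of fixed duration and $g_{A_0}/2<g_A<g_{A_0}$ at every cell. In a flat refractory landscape the front propagates for ever if bursts are long enough. In contrast, it dies out in every non-constant i.i.d. landscape. For a bounded i.i.d. perturbation, of amplitude $\epsilon\to0$, of a flat landscape strictly inside the conducting range, we prove that it travels a distance $\exp\exp((\lambda+o(1))/\sqrt\epsilon)$, with an explicit constant $\lambda$. The proof consists of a lower bound and a matching construction for the free energy increments of a directed polymer.

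## 1. Introduction

Before the retina responds to light, it is swept by spontaneous waves of activity which help to wire the visual system. During stage II of development, these waves are carried by Starburst Amacrine Cells (SACs), which excite one another through acetylcholine (Ach) [2]. Each burst is followed by a slow after-hyperpolarization (sAHP). A wave therefore moves through a landscape of partly refractory cells left by its predecessors.

Several models describe this interplay [1,3,4]. From a bifurcation analysis, Cessac and Matzakou-Karvouniari [1] obtained a value $g_{A_0}$ of the maximal Ach conductance $g_A$ below which one bursting cell cannot excite another. On a chain, this forbids propagation. They observed that their computation extends to several neighbours bursting in synchrony, which lowers the threshold. They left open the interaction of two-dimensional waves with the sAHP landscape.

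In an uneven landscape, however, neighbours do not burst in synchrony. Can a front stay synchronous enough to propagate below $g_{A_0}$? If it cannot, how far does it go?

Propagation failure at weak coupling is classical [5], and existing results on heterogeneous media mostly point to robustness. Weak heterogeneity has a weak effect on firing times in integrate-and-fire networks [6]. Periodic modulation stops one-dimensional waves above a positive amplitude [7]. Planar bistable lattice fronts recover from suitable localized obstacles [8].

We study a threshold reduction of the model of [1], for a diagonal plane front in the regime where each cell needs two bursting neighbours. A flat landscape lowers the threshold almost to $g_{A_0}/2$ when bursts are long. Any non-constant i.i.d. landscape removes this gain at infinite distance, even if every cell can be excited by two synchronous neighbours. Our main result is that, for weak bounded disorder, the gain survives over a *doubly exponential* distance. We find the exact constant in the second exponent.

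The bursting times turn out to be the free energy of a directed polymer. The change of variables behind this was used by Mostafa for feedforward spiking networks [9]. The front breaks where the free energy has a large increment, so we need the extreme values of these increments. Their stationary law is explicit for the inverse-gamma polymer [11], whose weights are unbounded. With small bounded weights, no single cell can produce a large increment.

The closest earlier work is by Khanin, Khmelev and Sobolevskii [10]. For a quadratic Lagrangian with a bounded time-dependent potential, they showed that a minimizer of duration $t$ has terminal velocity $O(\log t)$. They also built potentials attaining this order, with a different constant. We borrow two ideas from them: comparing mean velocities across scales, and guiding a path along a favourable curve. Their theorems are deterministic and at zero temperature. Our problem is to find how rarely such an acceleration occurs in a random medium at positive temperature. We know of no earlier answer, even in order of magnitude.

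Section 2 defines the model and section 3 states the results. Section 4 proves the lower bound on the range, and section 5 constructs the landscapes which show that it is sharp. Section 6 draws consequences for the threshold and for the Kardar-Parisi-Zhang (KPZ) analogy raised in [1].

## 2. A reduced model of stage II waves

### 2.1 Approximations

We use the approximations from which $g_{A_0}$ is derived in [1, sections 5.1.1 and 5.2.1].

1. The Ach conductance of a cell is $g_A/(2\sqrt{\gamma_A})$ times the sum of the Ach concentrations produced by its neighbours.
2. Ach is degraded at rate $\mu_A$. It is produced at a constant rate $\beta_A\Omega$ during a burst, and its production at rest is neglected.
3. There is no noise. A cell with sAHP conductance $G_S$ starts to burst when its Ach conductance reaches the saddle-node value $G_{A_c}(G_S)$.

These give $g_{A_0}(G_S)=2\mu_A\sqrt{\gamma_A}\,G_{A_c}(G_S)/(\beta_A\Omega)$. To follow a whole wave we add one assumption.

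4. The landscape $G_S$ ahead of the front is frozen. Each cell bursts at most once, for a fixed duration $\tau/\mu_A$.

Variable durations are treated in section 6.2.

### 2.2 The model

We rotate the square lattice by $45^\circ$. Cells are the points $z=(n,x)\in\mathbb Z^2$ with $n\ge0$ and $n+x$ even, and their neighbours are $(n\pm1,x\pm1)$. We call $n$ the *layer*. The cells $(n-1,x\pm1)$ are the *parents* of $z$. The *backward cone* of $z$ is $\{(n',x'):|x'-x|\le n-n'\}$, and its *forward cone* is $\{(n',x'):|x'-x|\le n'-n\}$.

Measure time in units of $1/\mu_A$ and concentration in units of $\beta_A\Omega/\mu_A$. Put
$$\rho_z=g_{A_0}(G_S(z))/g_A .$$
The incoming front is represented by bursting times $T_z=0$ on layer $0$. The concentrations, and the bursting times on layers $n\ge1$, obey
$$\dot A_z=-A_z+\mathbf 1_{[T_z,T_z+\tau]},\quad A_z(0)=0,\qquad T_z=\inf\Big\{t:\sum_{z'\sim z}A_{z'}(t)\ge\rho_z\Big\}. \tag{1}$$
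We assume throughout that $1<\rho_z<2$. Every cell is thus below the threshold of [1].

We describe the landscape by
$$\omega_z=-\log(1-\rho_z/2)>\log2 .$$
This is the time for which two synchronous neighbours must burst to excite $z$.

## 3. From single bursts to the range of a wave

### 3.1 Bursting times as a free energy

Set $Z(0,x)=1$ and, for $z=(n,x)$ with $n\ge1$,
$$Z(z)=e^{\omega_z}\,\frac{Z(n-1,x-1)+Z(n-1,x+1)}2,\qquad v(z)=\frac{Z(n-1,x+1)-Z(n-1,x-1)}{Z(n-1,x+1)+Z(n-1,x-1)}. \tag{2}$$
Thus $Z$ is a directed polymer partition function, and $v$ measures the asynchrony of the two parents. Call $z$ a *tear* if
$$|v(z)|>1-e^{\omega_z-\tau}. \tag{3}$$

**Proposition 1.** *System (1) has a unique solution. It is $T_z=\log Z(z)$ if the backward cone of $z$ contains no tear, and $T_z=\infty$ otherwise.*

*Proof.* Take any solution. The input $\Sigma=\sum_{z'\sim z}A_{z'}$ satisfies $\dot\Sigma=-\Sigma+k(t)$, where $k(t)\le4$ counts the bursting neighbours. Since $\rho_z>1$, the input can first reach $\rho_z$ only if two neighbours are bursting just before. Moreover, $T_z$ exceeds the earliest neighbouring time by at least $1/4$. Hence $T_{(n,x)}\ge n/4$.

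Let $z$ lie on a layer $n\ge1$, and suppose that some cell of its forward cone bursts. The minimum of $T$ over this cone is then attained. A minimizer has two strictly earlier neighbours, which must lie outside the cone. Only $z$ has two such neighbours. So $z$ bursts strictly before the rest of its forward cone, and $T_z$ is determined by its parents alone.

Let their times be $T_-\le T_+$. While both burst, $\Sigma=2-e^{-t}(e^{T_-}+e^{T_+})$. This expression equals $\rho_z$ when
$$e^t=e^{\omega_z}(e^{T_-}+e^{T_+})/2,$$
and this time $t$ is later than $T_+$. The cell bursts exactly when $t\le T_-+\tau$. Since $1-|v(z)|=2e^{T_-}/(e^{T_-}+e^{T_+})$, this condition is the negation of (3). Induction on the layer gives the formula. The same computation shows that the formula solves (1). ∎

In a flat landscape $v=0$. The front then propagates for ever exactly when $\omega\le\tau$, that is, when
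$$g_A\ge\frac{g_{A_0}}{2(1-e^{-\tau})}. \tag{4}$$
With $\mu_A=1.86\,\mathrm s^{-1}$ as in [1] and bursts of $2$ s, the right side is about $0.51\,g_{A_0}$.

### 3.2 The range in a random landscape

Define the *range* $L$ as the first even $n$ for which the cell $(n,0)$ never bursts. By Proposition 1,
$$L=\min\{n+|x|:(n,x)\text{ is a tear}\}. \tag{5}$$
In an i.i.d. landscape, $\mathbb P(L>n)$ is also the density of bursting cells on the even layer $n$.

**Theorem 1.** *If the $\rho_z$ are i.i.d. in $(1,2)$ and not almost surely constant, then $L<\infty$ almost surely, for every finite $\tau$.*

For the main result, fix $\log2<\bar\omega<\tau$ and let
$$\omega_z=\bar\omega+\epsilon\xi_z .$$
The $\xi_z$ are i.i.d., bounded, centred and non-constant. We normalize them so that the smallest closed interval containing their support is $[p-1,p]$, with $0<p<1$. Put
$$\theta_c=\arcsin\big(1-e^{\bar\omega-\tau}\big),\qquad \lambda=\frac{\sqrt2\,\theta_c}{1+\sqrt p},$$
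and let $f(\zeta)=\min\{\mathbb P(\xi\ge p-\zeta),\,\mathbb P(\xi\le p-1+\zeta)\}$.

**Theorem 2.** *In this setting, as $\epsilon\to0$,*
$$\sqrt\epsilon\,\log\log L\longrightarrow\lambda\quad\text{in probability}.$$
*If moreover $f(\zeta)\ge\zeta^k$ for some $k$ and all small $\zeta$, then there is a constant $C$ such that, with probability tending to $1$,*
$$\epsilon^{7}e^{\lambda/\sqrt\epsilon}\ \le\ \log L\ \le\ \epsilon^{-C}e^{\lambda/\sqrt\epsilon}. \tag{6}$$
*The lower bound in (6) needs no assumption on $f$.*

The condition on $f$ holds, for example, for uniform and two-valued laws.

The following picture explains the constant and guides the proof. Write the mean velocity of the polymer as $\sin\theta$. A path with an energy advantage $\kappa$ per step can change $\theta$ by $\sqrt{2\kappa}$ each time the length scale is multiplied by $e$. A region of size $L$ contains prescribed patterns of about $b=\log L$ cells.

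These cells can form a thin *ridge* of high $\omega$, of length $b$, with advantage $p\epsilon$ over the mean. Over a length $\sqrt b$, they can also fill a two-dimensional *valley* of low $\omega$ around the ridge. There the advantage is $\epsilon$. A tear should therefore appear when
$$\theta_c=\sqrt{2\epsilon}\,\log\sqrt b+\sqrt{2p\epsilon}\,\log\big(b/\sqrt b\big),$$
which gives $\log b=\lambda/\sqrt\epsilon$.

### 3.3 Notation

Let $\eta=\omega-\bar\omega$, $W(n,x)=e^{-n\bar\omega}Z(n,x)$ and $h=\log W$. Extend these to all layers $n\le0$ by $\eta=0$ and $W=1$. Then (2) holds on every layer with $W,\eta$ in place of $Z,\omega$, and
$$v(n,x)=\tanh\tfrac12\big(h(n-1,x+1)-h(n-1,x-1)\big).$$

Let $S$ be a simple random walk from $0$, with steps $X_r=S_r-S_{r-1}$, expectation $\mathsf E$, and probabilities $P_s(y)$ for $S_s=y$. For a cell $z=(n,x)$ put
$$H_s=\sum_{r=0}^{s-1}\eta(n-r,x+S_r),\qquad B_s(z,y)=\mathsf E\big[e^{H_s}\mid S_s=y\big].$$
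Iterating (2) gives
$$W(z)=\sum_yP_s(y)\,B_s(z,y)\,W(n-s,x+y). \tag{7}$$
Lattice coordinates always have the appropriate parity.

Let $I(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$, so that $I'=\operatorname{artanh}$ and $I''(u)=1/(1-u^2)$. The relative entropy of two $\pm1$ variables with means $u$ and $m$ is
$$D(u\|m)=I(u)-I(m)-I'(m)(u-m)\ge\tfrac12(u-m)^2 .$$
We use the standard binomial bounds
$$(s+1)^{-1}e^{-sI(y/s)}\le P_s(y)\le e^{-sI(y/s)}\le e^{-y^2/(2s)}. \tag{8}$$
We also use the bounded differences inequality [15]. If changing the $i$-th of a family of independent variables changes $F$ by at most $c_i$, then $\mathbb P(F-\mathbb EF\ge t)\le\exp(-2t^2/\sum c_i^2)$.

From now on $\epsilon$ is small and $v_1=(1+\sin\theta_c)/2$. Constants $c,C>0$ do not depend on $\epsilon$.

## 4. The mechanism of wave survival

This section proves the lower bound in (6). Set
$$\Lambda=\epsilon^7e^{\lambda/\sqrt\epsilon},\qquad N=e^\Lambda,\qquad a=\lceil\epsilon^{-3}\sqrt\Lambda\,\rceil,\qquad b=\lceil\epsilon^{-6}\Lambda\rceil .$$
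We treat separately the scales above $b$, between $a$ and $b$, and below $a$.

### 4.1 The cost of ridges and valleys

Lowering a free energy is much less likely than raising it. This asymmetry is well known [12]. We need a version with explicit dependence on $\epsilon$.

**Lemma 1.** *For every cell $z$ and every $s\ge1$:*

*(i) $\mathbb P\big(B_s(z,y)>e^{2\epsilon^2s}\big)\le e^{-\epsilon^2s}$ for all $y$.*

*(ii) $\mathbb P\big(B_s(z,y)<e^{-C\epsilon^2s}\big)\le e^{-\epsilon^4s^2}$ for $|y|\le v_1s$.*

*Proof.* Hoeffding's lemma gives $\mathbb Ee^\eta\le e^{\epsilon^2/8}$, so (i) follows from Markov's inequality.

For (ii), let $k=\lfloor\epsilon^2s\rfloor$ and $j=(s+y)/2$. Consider the following set $\mathcal A$ of paths ending at $y$. The first $k$ steps contain $U$ up-steps and the last $k$ contain $k-U$, for some $U\in\{0,\dots,k\}$. In these two blocks the up-steps come first. The middle block is any arrangement of $j-k$ up-steps among $s-2k$ steps.

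Given $S_s=y$, the probability of $\mathcal A$ is at least
$$\binom{s-2k}{j-k}\Big/\binom sj\ \ge\ \frac{(j-k)^k(s-j-k)^k}{s^{2k}}\ \ge\ \Big(\frac{1-v_1}4\Big)^{2k}.$$
Let $\nu$ be the uniform law on $\mathcal A$. Jensen's inequality and $|\eta|\le\epsilon$ give
$$\log B_s(z,y)\ge-Ck+\sum_{k\le r<s-k}\ \sum_i\nu(S_r=i)\,\eta(n-r,x+i).$$

Under $\nu$, the variable $U$ is uniform and independent of the middle steps. Each coefficient in the double sum is therefore at most $1/(k+1)$. Their squares add up to at most $s/(k+1)\le\epsilon^{-2}$. By bounded differences, the double sum is below $-\epsilon^2s$ with probability at most $e^{-2\epsilon^4s^2}$. ∎

### 4.2 The front is flat on large scales

We need to control the front on the scale $b$, which is roughly $\log N$, after as many as $N$ layers. Direct concentration gives an error of order $\epsilon\sqrt N$, which is far too large. Instead we repeatedly compare $W$ with solutions restarted from tilted data, using path crossing in the spirit of [13]. Each comparison costs $O(\epsilon)$ in slope, and only $O(\log\log N)$ comparisons are needed.

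**Lemma 2.** *Fix a cell $(n,x)$ with $n\le N$. With probability at least $1-N^{-4}$, for all $|y|,|y'|\le2b$,*
$$|h(n-b,x+y)-h(n-b,x+y')|\le C\sqrt\epsilon\,|y-y'|+\epsilon^2b. \tag{9}$$

*Proof.* Measure abscissae from $x$. Let $s_k=\lceil\Lambda\epsilon^{-6(3/2)^k}\rceil$, so that $s_0=b$. Let $K$ be the first index with $s_K\ge N$. Then $K\le C\log\Lambda\le C\epsilon^{-1/2}$ and $s_K\le N^2$. Consecutive scales $r=s_k$ and $s=s_{k+1}$ satisfy
$$r\le2\epsilon^3s,\qquad r^2/s\ge\tfrac12\Lambda\epsilon^{-3}. \tag{10}$$

Let $F(s,q)$ be the property
$$h(n-s,y)-h(n-s,y')\le q(y-y')+\epsilon^2s\qquad\text{for }-2s\le y'\le y\le2s .$$
The property $F(s_K,0)$ holds because $h=0$ on nonpositive layers. Let $\Delta=C_1\epsilon$, with $C_1$ a large constant. Fix $q\ge0$ with $q'=q+3\Delta\le1/2$. We show that $F(s,q)$ implies $F(r,q')$ outside a very unlikely event.

*Step 1: the good event.* Put $t=s-r$, and
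$$M(y,i)=P_t(i-y)\,B_t\big((n-r,y),i-y\big),\qquad W'(y)=\sum_iM(y,i)e^{q'i}.$$
By (7), $W(n-r,y)=\sum_iM(y,i)W(n-s,i)$.

For all starting points $|y|\le2r$, we require the following.

- The factors $B_t$ are at most $e^{2\epsilon^2t}$.
- They are at least $e^{-C\epsilon^2t}$ for displacements of size at most $v_1t$.
- $|\log W'(y)-\mathbb E\log W'(y)|\le\epsilon^2r/3$.

Changing a whole layer of weights changes $\log W'(y)$ by at most $\epsilon$. By Lemma 1, bounded differences and (10), each individual requirement fails with probability at most $2e^{-\Lambda/(9\epsilon)}$.

By translation invariance, $\mathbb E\log W'(y)-q'y$ does not depend on $y$. On the good event we therefore have
$$\log W'(y)-\log W'(y')\le q'(y-y')+\tfrac23\epsilon^2r. \tag{11}$$

*Step 2: the endpoints are separated.* Let $P^q_t(j)\propto P_t(j)e^{qj}$ be the law of a walk with mean step $\tanh q$. Its mode $j_0$ is within $2$ of $t\tanh q$, and $P^q_t(j_0)\ge1/(t+1)$.

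In the sum for $W(n-r,y)$, compare the terms of displacement $j>t\tanh(q+\Delta)$ with the single term $j_0$. By $F(s,q)$ and the bounds on $B_t$, the ratio is at most
$$e^{C\epsilon^2s}\sum_{j>t\tanh(q+\Delta)}\frac{P_t^q(j)}{P_t^q(j_0)}\le(t+1)\,e^{C\epsilon^2s-\Delta^2t/8}\le1 .$$
Here we used $\tanh'\ge1/2$ on $[0,1/2]$. The constant $C$ does not depend on $C_1$, so the last inequality holds for $C_1$ large.

Thus at least half of $W(n-r,y)$ comes from endpoints
$$i\le i_*:=2r+t\tanh(q+\Delta).$$
Apply the same argument to the lower tail of $P_t^{q'}$. At least half of $W'(y')$ comes from endpoints $i'\ge-2r+t\tanh(q+2\Delta)$. These endpoints exceed $i_*$, because $t\Delta/2>4r$ by (10).

*Step 3: crossing.* If $y'\le y$ and $i\le i'$, a path from $y$ to $i$ must meet a path from $y'$ to $i'$. Exchanging them after their first meeting is injective and preserves the product of their weights. Hence
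$$M(y,i)M(y',i')\le M(y',i)M(y,i').$$
Multiply by $W(n-s,i)e^{q'i'}$ and sum over $i\le i_*<i'$. By Step 2,
$$\tfrac14W(n-r,y)W'(y')\le W(n-r,y')W'(y).$$
Together with (11) and $\log4\le\epsilon^2r/3$, this gives $F(r,q')$.

After $K$ steps we obtain $F(b,3K\Delta)$, and $3K\Delta\le C\sqrt\epsilon$. Reflection gives the opposite inequality. All tilts used are deterministic, and there are at most $CKN^4$ requirements. Their total failure probability is less than $N^{-4}$. ∎

### 4.3 Transport of the slope across scales

Fix $z=(n,x)$. Let $\mathsf Q$ be the law of the polymer started at $z$. It is the Markov chain with $S_0=0$ and steps $\pm1$ such that
$$\mathsf E_{\mathsf Q}[X_{r+1}\mid S_r]=v(n-r,x+S_r).$$
By (2), its first $s$ steps have density $e^{H_s}W(n-s,x+S_s)/W(z)$ with respect to the simple random walk. Write
$$u_s=\mathsf E_{\mathsf Q}X_s,\qquad m_s=\mathsf E_{\mathsf Q}S_s/s .$$
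In particular $m_1=v(z)$.

**Lemma 3.** *Suppose that $|v|\le v_1$ in the backward cone of $z$. Let $0<\kappa\le2\epsilon$ and $1\le s'<s''$, and suppose that*
$$\mathsf E_{\mathsf Q}\big[H_s-\log B_s(z,S_s)\big]\le\kappa s\qquad\text{for }s'\le s\le s''. \tag{12}$$
*Then*
$$|\arcsin m_{s'}-\arcsin m_{s''}|\le\big(\sqrt{2\kappa}+C\kappa\big)\big(3+\log(s''/s')\big).$$

*Proof.* Given $S_s$, the polymer has density $e^{H_s}/B_s(z,S_s)$ with respect to the random walk bridge. The left side of (12) is therefore their mean relative entropy.

Both processes are Markov when read backwards, and $\mathsf E[X_r\mid S_r]=S_r/r$. By the chain rule for relative entropy, the left side of (12) equals
$$\sum_{r\le s}\mathsf E_{\mathsf Q}\,D\big(\mathsf E_{\mathsf Q}[X_r\mid S_r]\,\big\|\,S_r/r\big).$$
Put $D_r=D(u_r\|m_r)$. Since $D$ is jointly convex, $\sum_{r\le s}D_r\le\kappa s$ for $s'\le s\le s''$. Summation by parts gives
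$$\sum_{s=s'+1}^{s''}\frac{D_s}{s-1}\le\frac{\kappa s''}{s''-1}+\sum_{s=s'+1}^{s''-1}\frac\kappa{s-1}\le\kappa\big(3+\log(s''/s')\big). \tag{13}$$

All the $u_s$ and $m_s$ lie in $[-v_1,v_1]$. Let $\chi=\sqrt{2\kappa}$. If $X=\pm1$ has mean $m_s$, the variables $\pm\chi(X-m_s)/\sqrt{1-m_s^2}$ have logarithmic exponential moments at most $\chi^2/2+C\chi^3$. The entropy inequality then gives
$$\frac{|u_s-m_s|}{\sqrt{1-m_s^2}}\le\frac{D_s}\chi+\frac\chi2+C\chi^2 .$$
Now $m_{s-1}-m_s=(m_s-u_s)/(s-1)$ and $(u_s-m_s)^2\le2D_s$. Taylor's formula yields
$$|\arcsin m_{s-1}-\arcsin m_s|\le\frac1{s-1}\Big(\frac{D_s}\chi+\frac\chi2+C\chi^2+CD_s\Big).$$
Sum over $s$ and use (13). ∎

### 4.4 Proof of the lower bound

Call a tear *primary* if its backward cone contains no other tear. By (5), if $L\le N$ there is a primary tear with $n+|x|\le N$. There are at most $N^2$ candidate cells. Fix one of them, $z=(n,x)$.

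By Lemmas 1(ii) and 2, with probability at least $1-2N^{-4}$ we have both (9) and
$$\log B_s(z,y)\ge-C\epsilon^2s\qquad\text{for }a\le s\le b,\ |y|\le v_1s. \tag{14}$$
Indeed $\epsilon^4a^2\ge\Lambda\epsilon^{-2}$. It suffices to show that $z$ cannot be a primary tear on this event. Suppose that it is.

*Bound on the drift.* By (3), every other cell of its backward cone has $|v|\le\sin\theta_c+C\epsilon$. The same bound holds at $z$, with a larger $C$. To see this, note that $W(n-1,x+1)/W(n-1,x-1)$ differs by a factor at most $e^\epsilon$ from
$$\frac{W(n-2,x)+W(n-2,x+2)}{W(n-2,x-2)+W(n-2,x)},$$
which lies between the corresponding ratios for the two parents. So the first hypothesis of Lemma 3 holds. Also, Azuma's inequality gives
$$\mathsf Q(|S_s|>v_1s)\le2e^{-cs}\le\epsilon\qquad\text{for }s\ge a. \tag{15}$$

*Scales below $b$.* We always have $(p-1)\epsilon s\le H_s\le p\epsilon s$. Hence $H_s-\log B_s\le\epsilon s$, and (12) holds on $[1,a]$ with $\kappa=\epsilon$. By (14) and (15), it holds on $[a,b]$ with $\kappa=p\epsilon+C\epsilon^2$.

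*The scale $b$.* By (9), after subtracting a constant from $h(n-b,\cdot)$,
$$|H_b+h(n-b,x+S_b)|\le S_b^2/(8b)+C\epsilon b .$$
Jensen's inequality bounds the corresponding normalizing constant below by $e^{-C\epsilon b}$. With (8) we get
$$\mathsf Q(S_b=y)\le\exp\big(C\epsilon b-y^2/(4b)\big).$$
It follows that $|m_b|\le C\sqrt\epsilon$.

*Conclusion.* Apply Lemma 3 on $[1,a]$ and on $[a,b]$. Both $\log a$ and $\log(b/a)$ are at most $\frac12\log(\Lambda\epsilon^{-6})+1$, which is $O(\epsilon^{-1/2})$. Therefore
$$\arcsin|v(z)|\le\sqrt{\epsilon/2}\,(1+\sqrt p)\log(\Lambda\epsilon^{-6})+C\sqrt\epsilon\ \le\ \theta_c-\sqrt{\epsilon/2}\,\log(1/\epsilon)+C\sqrt\epsilon .$$
A tear requires $\arcsin|v(z)|\ge\theta_c-C\epsilon$, so this is a contradiction. Hence $\mathbb P(L\le N)\le2N^{-2}$, which proves the lower bound in (6). ∎

## 5. The mechanism of wave stop

We now construct a pattern which tears the front, whatever its incoming profile.

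### 5.1 A ridge in a valley

The construction depends on $\theta_c\in(0,\pi/2)$, on $p\in(0,1)$, and on a tolerance $\zeta\in[\sqrt\epsilon,\zeta_0]$. A large constant $C_2$ is chosen below, and $\zeta_0>0$ is then taken small. Constants do not depend on $\zeta$. Set
$$\theta_*=\theta_c+\sqrt\epsilon,\qquad q_*=\operatorname{artanh}\sin\theta_*,\qquad\theta_1=\theta_c+10\sqrt\epsilon\log(1/\epsilon),\qquad\alpha=\sqrt{1-C_2\zeta}.$$
The valley length $a$ and the ridge length $b$ now take the values
$$a=\Big\lceil\exp\frac{\theta_1}{\alpha\sqrt{2\epsilon}\,(1+\sqrt p)}\Big\rceil,\qquad b=a^2 .$$
Thus
$$\log b\le(\lambda+C\zeta)/\sqrt\epsilon+C\log(1/\epsilon). \tag{16}$$
Also set $w=\lceil\epsilon^{-2}\rceil$, $d=2\lceil\epsilon^{-3}\rceil$ and $\ell=b\epsilon^{-3}$.

Call the block of layers $n_0,\dots,n_0+b$ *smooth* if $h(n,\cdot)$ is $q_*$-Lipschitz on $|x|\le\ell$ for each of its layers. If the block is not smooth, some cell with $n\le n_0+b+1$ and $|x|\le\ell$ has $|v|>\sin\theta_*$. In the setting of Theorem 2 that cell is a tear, so
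$$L\le n_0+b+\ell+1. \tag{17}$$

Fix the incoming profile $h(n_0,\cdot)$. We may assume that it is $q_*$-Lipschitz on $|x|\le\ell$, since otherwise the block is already not smooth.

*The foot of the ridge.* Let $\hat x$ maximize $h(n_0,x)-\epsilon^2x^2/(2b)$ over $|x|\le\ell$. After a reflection we may assume $\hat x\ge0$. Put $q_0=\epsilon^2\hat x/b$. Comparison with $\hat x-2$ gives $q_0\le q_*+\epsilon^2/b$. Maximality gives
$$h(n_0,x)\le h(n_0,\hat x)+q_0(x-\hat x)+\epsilon^2(x-\hat x)^2/(2b)\qquad\text{for }|x|\le\ell. \tag{18}$$
Let $\theta_0=\arcsin\tanh q_0$, so that $0\le\theta_0<\theta_1$.

*The curve.* Let $\kappa(r)=\epsilon$ for $r<a$, and $\kappa(r)=p\epsilon$ for $r\ge a$. For $0\le r\le b$ define
$$\theta(r)=\max\Big\{\theta_0,\ \theta_1-\alpha\int_1^{\max(r,1)}\sqrt{2\kappa(t)}\,\frac{dt}t\Big\},\qquad\gamma(r)=r\sin\theta(r),$$
and let $q(r)=\operatorname{artanh}\sin\theta(r)$. The choice of $a$ ensures $\theta(b)=\theta_0$, hence $q(b)=q_0$.

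Choose a cell $(n_0+b,x_0)$ with $|x_0+\gamma(b)-\hat x|\le1$. Write $[r,y]$ for the cell $(n_0+b-r,x_0+y)$. The *ridge* is
$$\mathcal R=\{[r,y]:0\le r<b,\ |y-\gamma(r)|\le3w\},$$
and its *surroundings* are
$$\mathcal O=\{[r,y]:0\le r<b,\ |y+d|\le r\}\setminus\mathcal R .$$
The *valley* is the part of $\mathcal O$ with $r<a$. The ridge has at most $Cb\epsilon^{-2}$ cells, and the valley has at most $b$. All cells used below satisfy $|x|\le Cb\epsilon^{-2}\le\ell$.

### 5.2 The ridge tears the front

**Lemma 4.** *Let the weights $\eta$ on layers $n_0+1,\dots,n_0+b$ be any independent real random variables such that*
$$\eta\ge(p-\zeta)\epsilon\ \text{ on }\mathcal R,\qquad\mathbb E\,e^{\eta[r,y]}\le e^{(p+\zeta)\epsilon-\kappa(r)}\ \text{ on }\mathcal O. \tag{19}$$
*Then, for small $\epsilon$, the block is smooth with probability at most $1/2$.*

*Proof.* We compare the tip $[0,0]$ with the nearby cell $[0,-d]$.

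*Step 1: following the ridge.* We claim that, if the block is smooth, then for $0\le r\le b$ and $|y-\gamma(r)|\le3w$,
$$h[r,y]-h[0,0]\le\int_0^rI(\gamma'(t))\,dt-(p-2\zeta)\epsilon r+Cw. \tag{20}$$
Note that $|\gamma'|\le\sin\theta_1+\sqrt{2\epsilon}\le v_1-2/w$. Choose cells $[jw,y_j]$ with $y_0=0$ and $|y_j-\gamma(jw)|\le1$. A path of at most $w$ steps from one of these cells stays within $3w$ of $\gamma$.

Use (7), the lower bound in (8), Jensen's inequality, and the fact that $I$ is Lipschitz on $[-v_1,v_1]$. For $(j+1)w\le b$ they give
$$h[jw,y_j]\ge h[(j+1)w,y_{j+1}]+(p-\zeta)\epsilon w-\int_{jw}^{(j+1)w}I(\gamma')-C\log w .$$
Here $C\log w\le\zeta\epsilon w$. Sum over $j<\lfloor r/w\rfloor$. Any path through the remaining layers loses at most $\log2$ per step. Moving within the last layer to $[r,y]$ costs at most $Cw$, by smoothness. This proves (20).

*Step 2: the price of bending.* We have $\gamma'=\sin\theta+r\theta'\cos\theta$ and $I''(\sin\theta)=\cos^{-2}\theta$. Hence, for almost every $r$,
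$$\frac d{dr}\Big(\int_0^rI(\gamma')-rI(\sin\theta(r))\Big)=D(\gamma'\|\sin\theta)=\tfrac12(r\theta')^2+O(\epsilon^{3/2}).$$
The error constant does not depend on $C_2$. Also $\frac12(r\theta')^2\le\alpha^2\kappa(r)$ and $\zeta\ge\sqrt\epsilon$. For $C_2$ large, the derivative is therefore at most $\kappa(r)-5\zeta\epsilon$. With $J(r)=\int_0^r\kappa$, we obtain
$$\int_0^rI(\gamma')\le rI(\sin\theta(r))+J(r)-5\zeta\epsilon r. \tag{21}$$

*Step 3: paths starting beside the ridge.* Run a simple random walk from $[0,-d]$. Stop it at the first time $\sigma$ at which it lies in $\mathcal R$, or at $\sigma=b$ if there is no such time. Since $d>3w$, we have $\sigma\ge1$. Iterating (2) up to this time gives
$$W[0,-d]=\mathsf E\big[e^{H_\sigma}\,W[\sigma,S_\sigma-d]\big],$$
where $H_\sigma$ involves only weights in $\mathcal O$.

If the block is smooth, every possible stopping cell satisfies $h[r,y]-h[0,0]\le V(r,y)$, where
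$$V(r,y)=rI(\sin\theta(r))+q(r)(y-\gamma(r))+J(r)-(p+2\zeta)\epsilon r+Cw .$$
For $r<b$ this follows from (20) and (21), since $q(r)(y-\gamma(r))=O(w)$. For $r=b$, apply (20) and (21) to the cell $(n_0,\hat x)$, and then use (18). The quadratic term in (18) is at most $8\epsilon^2b\le\zeta\epsilon b$.

Smoothness also gives $W[0,-d]\ge e^{-q_*d}W[0,0]$. It therefore implies
$$Y:=\mathsf E\exp\big(H_\sigma+V(\sigma,S_\sigma-d)\big)\ge e^{-q_*d}. \tag{22}$$

*Step 4: first moment.* The function $V$ is deterministic. By (8) and the convexity of $I$, the walk stops at $[r,y]$ with probability at most
$$P_r(y+d)\le\exp\big(-rI(\sin\theta(r))-q(r)(y+d-\gamma(r))\big).$$
For each path stopping there, (19) gives $\mathbb Ee^{H_r}\le e^{(p+\zeta)\epsilon r-J(r)}$. There are at most $r+1$ stopping cells for each $r$. Hence
$$e^{q_*d}\,\mathbb EY\le\sum_{r=1}^b(r+1)\exp\big((q_*-q(r))d-\zeta\epsilon r+Cw\big).$$

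For $r\le\epsilon^{-5}$, we have $\theta(r)\ge\theta_1-5\sqrt{2\epsilon}\log(1/\epsilon)\ge\theta_*+\sqrt\epsilon$. Thus $q(r)\ge q_*+\sqrt\epsilon$. Since $\sqrt\epsilon\,d\gg w$, these terms sum to $o(1)$.

For $r>\epsilon^{-5}$, we have $q(r)\ge0$ and $\zeta\epsilon r\ge\epsilon^{3/2}r\ge\epsilon^{-7/2}\gg d$. These terms also sum to $o(1)$.

By Markov's inequality, (22) has probability $o(1)$. ∎

### 5.3 End of the proofs

*Proof of Theorem 2.* Condition on the landscape up to layer $n_0$. This determines the ridge and the valley. Consider the event that $\xi\ge p-\zeta$ on the ridge and $\xi\le p-1+\zeta$ in the valley. Its conditional probability is at least $f(\zeta)^{Cb\epsilon^{-2}}$.

Given this event, the weights remain independent and satisfy (19). Indeed, the unconstrained cells of $\mathcal O$ have $\kappa=p\epsilon$ and $\mathbb Ee^\eta\le e^{\epsilon^2/8}\le e^{\zeta\epsilon}$.

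By Lemma 4, whatever the earlier landscape, the block fails to be smooth with probability at least
$$\varpi=\tfrac12f(\zeta)^{Cb\epsilon^{-2}} .$$
Apply this with $n_0=0,b,2b,\dots$. By (17),
$$\mathbb P(L>jb+\ell+1)\le(1-\varpi)^j\qquad\text{for all }j\ge1. \tag{23}$$

Take $j=\lceil\varpi^{-2}\rceil$ and note that $0<f(\zeta)\le1/2$. By (16), with probability tending to $1$,
$$\log L\le\epsilon^{-C}\,e^{(\lambda+C\zeta)/\sqrt\epsilon}\,\log\big(1/f(\zeta)\big).$$
With $\zeta$ fixed and arbitrarily small, this bound and section 4 give the convergence in probability. With $\zeta=\sqrt\epsilon$ and $f(\zeta)\ge\zeta^k$, it gives the upper bound in (6). ∎

*Proof of Theorem 1.* Here $\theta_c$, $p$, $\epsilon$ and $\bar\omega$ are only auxiliary parameters. Take $\theta_c=\arcsin(1-e^{-\tau})$, $p=1/2$ and $\zeta=\zeta_0$. By (3), every cell with $|v|>\sin\theta_c$ is a tear, so (17) remains valid.

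Since $\omega$ is not constant, we can choose $\bar\omega$ and a small $\epsilon>0$ such that $\eta=\omega-\bar\omega$ exceeds $\epsilon$ with positive probability and is below $-\epsilon$ with positive probability. Require $\eta>\epsilon$ on $\mathcal R$ and $\eta<-\epsilon$ on all of $\mathcal O$. This implies (19). The number of constrained cells is bounded independently of the incoming profile. Lemma 4 then gives (23) with some $\varpi>0$, so $L<\infty$ almost surely. ∎

## 6. Consequences

### 6.1 Threshold value of $g_A$ at a given depth

In the setting of Theorem 2, let $g_{A_0}$ refer to the unperturbed landscape, so that $g_{A_0}/g_A=2(1-e^{-\bar\omega})$. Consider depths $n=n(\epsilon)$ such that
$$(1+\sqrt p)\sqrt{\epsilon/2}\,\log\log n\to\vartheta\in[0,\pi/2).$$
By Theorem 2, $\mathbb P(L>n)$ tends to $1$ if $\theta_c>\vartheta$, and to $0$ if $\theta_c<\vartheta$. The first condition reads
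$$\frac{g_{A_0}}{g_A}<2\Big(1-\frac{e^{-\tau}}{1-\sin\vartheta}\Big).$$
At $\vartheta=0$ the boundary is the flat threshold (4). At $\sin\vartheta=1-2e^{-\tau}$ it is the threshold $g_{A_0}$ of [1]. Every intermediate value occurs at a doubly exponential depth.

### 6.2 Prolonged bursts

Mutual excitation prolongs bursts [1,2]. Suppose that each burst has its own duration in $[\tau_-,\tau_+]$, where $\bar\omega<\tau_-\le\tau_+<\infty$. The durations may depend on the activity in any way.

The proof of Proposition 1 still gives $T_z=\log Z(z)$ whenever $z$ bursts. The cell bursts exactly when both parents have burst and neither burst ends before that time. The range therefore lies between the ranges for the constant durations $\tau_-$ and $\tau_+$.

Thus $\log\log L$ remains of order $\epsilon^{-1/2}$. Since $\theta_c<\pi/2$, no bounded prolongation can raise the constant above $\pi/(\sqrt2(1+\sqrt p))$.

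### 6.3 Polymer increments and the KPZ equation

The angle $\theta_c$ can take any value in $(0,\pi/2)$, so Theorem 2 is also a statement about the polymer alone. Fix $\delta>0$. Let $L_\delta$ be the least $n+|x|$ for which $|h(n-1,x+1)-h(n-1,x-1)|>\delta$. Comparing with slightly smaller and slightly larger values of $\theta_c$ gives
$$\sqrt\epsilon\,\log\log L_\delta\longrightarrow\frac{\sqrt2}{1+\sqrt p}\,\arcsin\tanh\frac\delta2\quad\text{in probability}.$$

The lower bound also shows that the front survives far beyond the KPZ crossover length $\epsilon^{-4}$. Alberts, Khanin and Quastel [14, Theorem 2.1] considered i.i.d. weights of mean zero and variance one, with exponential moments. They proved that the point-to-line partition function of length $n$ at inverse temperature $\beta n^{-1/4}$, divided by its mean, converges in law. The limit has the law of $\mathcal Z(1,0)$, where
$$\partial_t\mathcal Z=\tfrac12\partial_x^2\mathcal Z+\sqrt2\,\beta\,\mathcal Z\,\dot{\mathcal W},\qquad\mathcal Z(0,\cdot)=1,$$
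and $\dot{\mathcal W}$ is space-time white noise.

Take $n$ even, $\epsilon=(n-1)^{-1/4}$ and $\beta^2=\operatorname{Var}\xi$. Their theorem, Proposition 1 and Theorem 2 give
$$T_{(n,0)}-n\big(\bar\omega+\log\mathbb Ee^{\epsilon\xi}\big)\longrightarrow\log\mathcal Z(1,0)\quad\text{in law}.$$
The limit is the Cole-Hopf solution of the KPZ equation at one point. In the reduced model, the analogy proposed in [1] is thus realized by the bursting time, with the sAHP landscape as the noise.

## 7. Discussion

We asked how far cooperation between neighbours can lower the threshold of [1]. For a diagonal front in the reduced model, the answer depends on the distance to be covered. A flat landscape gives almost a factor two for long bursts. Independent disorder removes this gain at infinite distance. Weak bounded disorder does so only at the distance found in Theorem 2.

In the weakly disordered case no cell is an obstacle by itself, since each can be excited by two synchronous neighbours. The front stops because a long pattern of small delays desynchronizes two adjacent cells. This is why $\lambda$ depends on the law of the disorder only through its mean and the endpoints of its support, whereas the KPZ limit depends on its variance.

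These results are asymptotic, and they are not numerical predictions for a retina of realistic size. They also concern the reduction of section 2, and not the full conductance-based system.

Two questions remain open. First, the exact polymer representation uses the linear approximation of the receptor response, and we do not know the range for the true sigmoidal response. Second, real sAHP landscapes are correlated by earlier waves. Correlations change the cost of ridges and valleys, and may shorten the range considerably.

## References

[1] B. Cessac, D. Matzakou-Karvouniari, The non linear dynamics of retinal waves, *Physica D* 439 (2022); arXiv:2308.12579.

[2] J. Zheng, S. Lee, Z. J. Zhou, A transient network of intrinsically bursting starburst cells underlies the generation of retinal waves, *Nat. Neurosci.* 9 (2006).

[3] M. H. Hennig, C. Adams, D. Willshaw, E. Sernagor, Early-stage waves in the retinal network emerge close to a critical state transition between local and global functional connectivity, *J. Neurosci.* 29 (2009).

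[4] B. Lansdell, K. Ford, J. N. Kutz, A reaction-diffusion model of cholinergic retinal waves, *PLoS Comput. Biol.* 10 (2014).

[5] J. P. Keener, Propagation and its failure in coupled systems of discrete excitable cells, *SIAM J. Appl. Math.* 47 (1987).

[6] R. Osan, B. Ermentrout, The evolution of synaptically generated waves in one- and two-dimensional domains, *Physica D* 163 (2002).

[7] J. Nissel, R. Erazo-Toscano, R. Bhattarai, M. Osan, M. Chauhan, R. Osan, Periodically modulated traveling waves in integrate-and-fire networks: recursive speed law and propagation failure, arXiv:2609.33006.

[8] A. Hoffman, H. J. Hupkes, E. Van Vleck, Entire solutions for bistable lattice differential equations with obstacles, arXiv:1310.4978.

[9] H. Mostafa, Supervised learning based on temporal coding in spiking neural networks, arXiv:1606.08165.

[10] K. Khanin, D. Khmelev, A. Sobolevskii, A blow-up phenomenon in the Hamilton-Jacobi equation in an unbounded domain, arXiv:math/0312395.

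[11] T. Seppäläinen, Scaling for a one-dimensional directed polymer with boundary conditions, *Ann. Probab.* 40 (2012).

[12] I. Ben-Ari, Large deviations for partition functions of directed polymers in an IID field, *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009).

[13] E. Cator, L. P. R. Pimentel, On the local fluctuations of last-passage percolation models, *Stochastic Process. Appl.* 125 (2015).

[14] T. Alberts, K. Khanin, J. Quastel, The intermediate disorder regime for directed polymers in dimension 1+1, *Ann. Probab.* 42 (2014).

[15] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press (1989).
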